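# A Mann-type rule with hysteresis that converges strongly and almost everywhere for fixed point, variational inequality and inclusion problems in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a real $L^p$ space with $1<p<\infty$, and consider countably many nonexpansive self-mappings of $X$ with a common fixed point. We show that the Mann iteration, with steps bounded away from zero, converges to a common fixed point in norm and almost everywhere once each step is multiplied by a suitable function with values as close to $1$ as we wish. The multiplier is computed at each point of the measure space from the history of that point alone. No linearity, order preservation or compactness is assumed, and the mappings may be used in any order in which each occurs infinitely often.

The same correction applies to every method whose steps do not increase the distance to some fixed element. It gives an $L^p$ bound on the pointwise $r$-variation of the iterates for all $r>\max\{2,p\}$, and in this generality no pointwise choice of positive multipliers bounded away from zero and at most $1$ can lower that threshold. For a hierarchical variational inequality defined by a contraction, we obtain almost everywhere convergence to a feasible point within any prescribed distance of the solution. On $L^p$ of an interval, no deterministic method using finitely many evaluations per step always converges almost everywhere to the solution itself.

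**MSC:** 47H09; 47J25; 47J40; 47A35

**Keywords:** Mann iteration; Almost everywhere convergence; Play operator; Variation inequality; System of variational inequalities; Hierarchical variational inequality

## 1 Introduction

In what follows, $X=L^p(E,\nu)$ is a real Lebesgue space over an arbitrary measure space, $1<p<\infty$, and $J$ is its normalized duality mapping. Many feasibility problems in $X$ ask for a common fixed point of nonexpansive mappings. One example is the inclusion $0\in Ax+Bx$ for suitable accretive operators. Another is the system of variational inequalities on a closed convex set $C$,

$$
\begin{cases}\langle x^*-y^*+\mu_1A_1y^*,J(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle y^*-x^*+\mu_2A_2x^*,J(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.1}
$$

Ceng and Shang [1] combined these two constraints with a countable family of fixed point constraints. For the resulting feasible set $\Omega$ and a contraction $f$, they studied the hierarchical variational inequality

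$$
x^*\in\Omega,\qquad\langle (I-f)x^*,J(z-x^*)\rangle\ge0,\quad\forall z\in\Omega.\tag{1.2}
$$

Their setting is a uniformly convex and $q$-uniformly smooth space, of which $L^p$ is the principal example. Their motivation is that Mann-type methods converge only weakly, which is too little for image recovery or optimal control.

Norm convergence does fail for the Mann iteration [2], for alternating projections [3], and for products of three orthogonal projections [4]. The usual remedies are a vanishing viscosity term [1, 5] or, in Hilbert space, an extra projection as in the weak-to-strong principle of Bauschke and Combettes [6]. But an image or a control is read through its values, and a norm convergent sequence may diverge at every point. This happens for these very methods. Halpern's iteration with parameters $1/(n+1)$ produces the Cesàro means of a linear operator, and such means can diverge almost everywhere for a contraction of $L^2$ [7].

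The pointwise theorems we know need extra structure. Akcoglu's theorem [8] concerns positive linear contractions. The nonlinear results of Wittmann [9] and the related work [10, 11] concern special classes of order-preserving mappings, and Krengel [12] showed that Cesàro means can diverge even for order-preserving nonexpansive mappings. This leaves a basic question: can fixed points of arbitrary nonexpansive mappings of $L^p$ be computed pointwise?

We answer it affirmatively. Suppose that a method, standing at $x_n$, proposes to move to $w_n$. Given $\eta\in(0,1]$, we move instead to

$$
x_{n+1}(\omega)=x_n(\omega)+\theta_n(\omega)\bigl(w_n(\omega)-x_n(\omega)\bigr),\qquad \frac1{1+\eta}\le\theta_n(\omega)\le1.\tag{1.3}
$$

The factor $\theta_n(\omega)$ comes from one scalar rule, which depends neither on the problem nor on $p$. If some $z\in X$ satisfies $\|w_n-z\|\le\|x_n-z\|$ for all $n$, then $\{x_n\}$ converges in norm and almost everywhere (Theorem 3.1). It also obeys a variation inequality of the kind known for martingales [13] and ergodic averages [14].

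We apply this to common fixed points, to the constraints of [1], and to zeros of continuous accretive operators on $X$. We then show that the variation threshold in Theorem 3.1 is optimal. Finally, we show that (1.2) can be solved pointwise up to any positive error in norm, but in general not exactly by a deterministic method that only evaluates the mapping.

Several ingredients are classical. Play operators and their dissipation inequalities come from hysteresis theory [15, 16], and their connection with truncated variation appears in [17]. Our use of running extrema resembles the pathwise proof of Doob's inequality in [18]. Sorting increments by size is standard in variation estimates [13, 14]. Coordinatewise step sizes are used for other purposes in [19], and resisting oracles go back to [20]. To our knowledge, the use of hysteresis to force strong and pointwise convergence of a fixed point iteration is new.

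## 2 Preliminaries

Put $q=\min\{2,p\}$, $s=\max\{2,p\}$ and $j(t)=|t|^{p-1}\operatorname{sgn}t$. The generalized duality mapping is $J_qx=\|x\|^{q-2}Jx$. For $x\ne0$, both $Jx$ and $J_qx$ are positive multiples of the function $j(x)$.

For a finite or infinite real sequence $\{x_n\}$ and $r\ge1$, let

$$
\operatorname{Var}_r(x_n)=\sup_{n_0<n_1<\dots<n_l}\Bigl(\sum_{i=1}^l|x_{n_i}-x_{n_{i-1}}|^r\Bigr)^{1/r}.
$$

A sequence of finite $r$-variation converges. For a sequence of functions, $\operatorname{Var}_r$ is taken pointwise.

An operator $B$ is accretive if $\langle u-v,J(x-y)\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is $m$-accretive if moreover $I+\lambda B$ has range $X$ for all $\lambda>0$. A mapping $A$ is $\alpha$-inverse-strongly accretive of order $q$ if $\langle Ax-Ay,J_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q$ on its domain.

**Lemma 2.1** ([21]) *There is $\kappa_q>0$ such that $\|x+y\|^q\le\|x\|^q+q\langle y,J_qx\rangle+\kappa_q\|y\|^q$ for all $x,y\in X$.*

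**Lemma 2.2** (see [1, Lemmas 2.4 and 2.6]) *Let $\Pi_C$ be a sunny nonexpansive retraction of $X$ onto a closed convex set $C$, and let $B:C\to2^X$ be $m$-accretive. Let $A,A_1,A_2:C\to X$ be inverse-strongly accretive of order $q$ with constants $\alpha,\alpha_1,\alpha_2$. Suppose that $\lambda,\mu_1,\mu_2>0$ satisfy $\kappa_q\lambda^{q-1}\le q\alpha$ and $\kappa_q\mu_i^{q-1}\le q\alpha_i$. Then*

$$
T_\lambda=(I+\lambda B)^{-1}(I-\lambda A)\quad\text{and}\quad G=\Pi_C(I-\mu_1A_1)\Pi_C(I-\mu_2A_2)
$$

*are nonexpansive self-mappings of $C$, and $\operatorname{Fix}(T_\lambda)=(A+B)^{-1}0$. A pair $(x^*,y^*)\in C\times C$ solves (1.1) if and only if $x^*\in\operatorname{Fix}(G)$ and $y^*=\Pi_C(x^*-\mu_2A_2x^*)$.*

**Lemma 2.3** ([5]) *Let $T:X\to X$ be nonexpansive with $\Omega=\operatorname{Fix}(T)\neq\emptyset$, and let $f:X\to X$ be a contraction. Then (1.2) has a unique solution. From any $v_0$, the sequence $v_{n+1}=\frac1{n+2}f(v_n)+\frac{n+1}{n+2}Tv_n$ converges to it in norm.*

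**Lemma 2.4** (see [22]) *Let $\epsilon_1,\epsilon_2,\dots$ be the Rademacher functions on $(0,1)$. Then $N^{-1/2}\operatorname{Var}_2(\epsilon_1+\dots+\epsilon_k:0\le k\le N)\to\infty$ in measure.*

**Lemma 2.5** *There is $k_p>0$ such that, for $U>0$ and $-U\le u\le v\le U$,*

$$
j(v)-j(u)\ge k_pU^{p-s}(v-u)^{s-1}.
$$

*Proof* The left side equals $(p-1)\int_u^v|t|^{p-2}dt$. If $p<2$, the integrand is at least $U^{p-2}$. If $p\ge2$, the integral over an interval of given length is smallest when the interval is centered at $0$. This gives the lower bound $2^{2-p}(v-u)^{p-1}$. □

We now define the scalar rule. Fix $\eta\in(0,1]$ and put $c_k=\eta/(2k(k+1))$ for $k\ge1$. To real numbers $x_0,\dots,x_n$ we attach

$$
M_n=\max_{i\le n}x_i,\qquad m_n=\min_{i\le n}x_i,\qquad R_n=M_n-m_n,\qquad
\rho_n^k=\begin{cases}2^{-k}R_n,&2^k\le n,\\0,&2^k>n.\end{cases}
$$

Let $y_0^k=x_0$. For $n\geq1$, let $y_n^k$ be the point of $[x_n-\rho_n^k,\,x_n+\rho_n^k]$ nearest to $y_{n-1}^k$. Thus $y^k$ is a play operator with nondecreasing radius: it stays still until $x$ drags it. The definition gives

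$$
m_n\le y_n^k\le M_n,\qquad|x_n-y_n^k|\le\rho_n^k,\tag{2.1}
$$

$$
x_n-y_n^k=\rho_n^k\operatorname{sgn}(y_n^k-y_{n-1}^k)\quad\text{whenever }y_n^k\ne y_{n-1}^k.\tag{2.2}
$$

We call $M,m,y^1,y^2,\dots$ the *memory variables*. Their weights are $\eta/4,\eta/4,c_1,c_2,\dots$, which add up to $\eta$. Set

$$
H_n=\frac\eta4(M_n+m_n)+\sum_{k\ge1}c_ky_n^k .
$$

Given a *proposal* $w_n$, the *hysteresis rule* determines $x_{n+1}$ by

$$
x_{n+1}+H_{n+1}=w_n+H_n.\tag{2.3}
$$

Since $y_n^k=x_n$ when $2^k>n$, only $O(\log n)$ numbers are stored. Equation (2.3) is piecewise linear in one real unknown.

**Lemma 2.6** *Equation (2.3) has a unique solution $x_{n+1}$, which depends continuously on $x_0,\dots,x_n,w_n$. It has the form $x_n+\theta_n(w_n-x_n)$ with $(1+\eta)^{-1}\le\theta_n\le1$.*

*Proof* Regard the memory variables at time $n+1$ as functions of $t=x_{n+1}$. For $t\ge x_n$ we have $m_{n+1}=m_n$ and $M_{n+1}=\max\{M_n,t\}$. The radius $\rho^k_{n+1}(t)$ is then at least $\rho_n^k$ and has slopes in $[0,1/2]$. By (2.1),

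$$
y_{n+1}^k=\max\{y_n^k,\ t-\rho_{n+1}^k(t)\},\qquad0\le y_{n+1}^k-y_n^k\le t-x_n.
$$

The case $t\le x_n$ is symmetric. So the increment of each memory variable is continuous and nondecreasing in $t$, and lies between $0$ and $t-x_n$.

Hence $t\mapsto t-x_n+H_{n+1}-H_n$ is a strictly increasing continuous bijection of $\mathbb R$, with values between $t-x_n$ and $(1+\eta)(t-x_n)$. Equation (2.3) sets it equal to $w_n-x_n$. This proves existence, uniqueness and the bounds on $\theta_n$. The function is jointly continuous in $(x_0,\dots,x_n,t)$ and strictly increasing in $t$, so the solution is continuous in the data. □

For $x_0,w_0,w_1,\dots\in X$, we apply (2.3) separately at each $\omega\in E$. By Lemma 2.6, $x_{n+1}$ is measurable and satisfies (1.3), so it belongs to $X$. We set $\theta_n=1$ where $w_n=x_n$.

## 3 Iterative algorithms and convergence criteria

In the first theorem the proposals may depend on the past in any manner. The point $z$ need not be known.

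**Theorem 3.1** *Let $\{x_n\}$ be generated by (2.3) from $x_0\in X$ and proposals $w_n\in X$. Suppose that there are $z\in X$ and summable numbers $e_n\ge0$ with*

$$
\|w_n-z\|^q\le\|x_n-z\|^q+e_n,\qquad n\ge0.\tag{3.1}
$$

*Put $d=\bigl((1+\eta)^{q/p}\|x_0-z\|^q+\sum_ne_n\bigr)^{1/q}$. Then:*

(i) *$\|x_n-z\|\le d$ for all $n$;*

(ii) *for every $r>\max\{2,p\}$ there is $K_{p,r}$, depending only on $p$ and $r$, such that*

$$
\|\operatorname{Var}_r(x_n)\|\le K_{p,r}\,\eta^{-1/p}d;
$$

(iii) *$\{x_n\}$ and $\{w_n\}$ converge to the same element of $X$, in norm and almost everywhere;*

(iv) *$\sum_{n<N}\bigl(\|x_n-z\|^p-\|w_n-z\|^p\bigr)\le(1+\eta)\|x_0-z\|^p$ for all $N$.*

*Proof* In Steps 1–3 we fix $\omega\in E$ and $N\ge1$, so all quantities are real numbers. Hypothesis (3.1) enters only in Step 4. The letter $K$ denotes constants depending only on $p$ and $r$. Write $\Phi(t)=|t-z|^p$ and

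$$
B_N=(1+\eta)\Phi(x_0)+\sum_{n<N}\bigl(\Phi(w_n)-\Phi(x_n)\bigr).
$$

*Step 1. An energy inequality.* Define

$$
\mathcal E_n=\Phi(x_n)+\frac\eta4\bigl(\Phi(M_n)+\Phi(m_n)\bigr)+\sum_kc_k\Phi(y_n^k),
$$

$$
D_n=\sum_kc_k\bigl(\Phi'(x_n)-\Phi'(y_n^k)\bigr)(y_n^k-y_{n-1}^k).
$$

By (2.2), every term of $D_n$ is nonnegative. Convexity and (2.3) give

$$
\Phi(w_n)\ge\Phi(x_{n+1})+\Phi'(x_{n+1})(H_{n+1}-H_n).
$$

For each memory variable $y$, convexity also gives

$$
\Phi(y_n)\ge\Phi(y_{n+1})-\Phi'(y_{n+1})(y_{n+1}-y_n).
$$

Multiply the latter inequalities by their weights and add them to the former. For $y=M$ and $y=m$, the product $(\Phi'(x_{n+1})-\Phi'(y_{n+1}))(y_{n+1}-y_n)$ vanishes, because an extremum that changes becomes equal to $x_{n+1}$. We obtain

$$
\mathcal E_{n+1}+D_{n+1}\le\mathcal E_n+\Phi(w_n)-\Phi(x_n).
$$

Since $\mathcal E_0=(1+\eta)\Phi(x_0)$, summation yields

$$
\mathcal E_N+\sum_{n=1}^ND_n\le B_N.\tag{3.2}
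$$

*Step 2. The range of the orbit and the motion of the memory.* Let $U=\max_{n\le N}|x_n-z|$. We may assume $U>0$, since otherwise (3.5) below is trivial. The maximum is attained at the value $M_N$ or $m_N$. So (3.2) implies

$$
U^p\le4B_N/\eta,\qquad R_N\le2U.\tag{3.3}
$$

Put $L_k=\sum_{n=1}^N(\rho_n^k)^{s-1}|y_n^k-y_{n-1}^k|$. By (2.1), both $x_n-z$ and $y_n^k-z$ lie in $[-U,U]$. Lemma 2.5, (2.2) and (3.2) therefore give

$$
\sum_kc_kL_k\le KU^{s-p}B_N.\tag{3.4}
$$

*Step 3. The pointwise variation inequality*

$$
\operatorname{Var}_r(x_n:n\le N)^p\le KB_N/\eta.\tag{3.5}
$$

Take an increasing finite sequence of indices in $[0,N]$. For each pair $a<b$ of consecutive chosen indices, put $h=|x_b-x_a|$, and discard the pairs with $h=0$. Note that $h\le R_b$. We estimate $\sum h^r$ over three classes of pairs.

The first class consists of the pairs with $R_b>2R_a$. For these, $h\le R_b\le2(R_b-R_a)$. Thus $\sum h\le2R_N$, and $\sum h^r\le2R_N^r$.

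For each remaining pair, let $k$ be the integer determined by

$$
h/8<2^{-k}R_b\le h/4.
$$

Then $k\ge2$ and $h\le2^{3-k}R_N$. The second class consists of the remaining pairs with $a<2^k$. For each $k$ there are at most $2^k$ of them. They contribute at most

$$
\sum_k2^k(2^{3-k}R_N)^r\le KR_N^r.
$$

In the third class, $a\ge2^k$ and $R_b\le2R_a$. Hence $h/16\le\rho_n^k\le h/4$ for $a\le n\le b$. By (2.1), $|y_b^k-y_a^k|\ge h/2$, and so

$$
\sum_{a<n\le b}(\rho_n^k)^{s-1}|y_n^k-y_{n-1}^k|\ge(h/16)^s.
$$

The index intervals $(a,b]$ are disjoint. Thus the pairs of this class with a given $k$ contribute at most $16^s(2^{3-k}R_N)^{r-s}L_k$. Because $r>s$, we have $2^{-k(r-s)}\le Kc_k/\eta$. By (3.3) and (3.4), the whole third class contributes at most

$$
K\eta^{-1}R_N^{r-s}\sum_kc_kL_k\le KU^{r-p}B_N/\eta.
$$

Adding the three classes and using (3.3), we get

$$
\sum h^r\le KU^r+KU^{r-p}B_N/\eta\le K(B_N/\eta)^{r/p}.
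$$

This proves (3.5).

*Step 4. Integration.* Let

$$
b_N=\int_EB_N\,d\nu=(1+\eta)\|x_0-z\|^p+\sum_{n<N}\bigl(\|w_n-z\|^p-\|x_n-z\|^p\bigr).
$$

By (3.2), $b_N\ge\|x_N-z\|^p\ge0$, which proves (iv).

The function $t\mapsto(t+e_N)^{p/q}-t^{p/q}$ is nondecreasing on $[0,\infty)$, and $\|x_N-z\|^q\le b_N^{q/p}$. So (3.1) gives

$$
b_{N+1}-b_N\le\bigl(b_N^{q/p}+e_N\bigr)^{p/q}-b_N.
$$

That is, $b_{N+1}^{q/p}\le b_N^{q/p}+e_N$. Hence $b_N\le d^p$ for all $N$, and (i) follows. Integrating (3.5) and letting $N\to\infty$ gives (ii), by monotone convergence.

In particular $\operatorname{Var}_r(x_n)$ is finite almost everywhere, so $\{x_n\}$ converges almost everywhere. The functions $|x_n-x_0|$ are all dominated by this variation, which belongs to $L^p$. So the convergence also holds in norm. Finally, $|w_n-x_n|\le(1+\eta)|x_{n+1}-x_n|$ by (1.3). This proves (iii). □

**Theorem 3.2** *Let $\{T_i\}$ be a finite or countable family of continuous self-mappings of $X$. Suppose that some $z\in X$ satisfies $\|T_ix-z\|\le\|x-z\|$ for all $i$ and $x$. Let $\{i(n)\}$ take every index infinitely often, and let $0<\tau\le\tau_n\le1$. From any $x_0\in X$, generate $\{x_n\}$ by (2.3) with*

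$$
w_n=(1-\tau_n)x_n+\tau_nT_{i(n)}x_n.\tag{3.6}
$$

*Then $\{x_n\}$ converges in norm and almost everywhere to some $\bar x\in\bigcap_i\operatorname{Fix}(T_i)$. Moreover, for $r>\max\{2,p\}$,*

$$
\|\bar x-z\|\le(1+\eta)^{1/p}\|x_0-z\|,\qquad\|\operatorname{Var}_r(x_n)\|\le K_{p,r}(1+1/\eta)^{1/p}\|x_0-z\|.
$$

*In particular, this applies to every countable family of nonexpansive self-mappings of $X$ with a common fixed point $z$.*

*Proof* Condition (3.1) holds with $e_n=0$. Theorem 3.1 gives the limit $\bar x$ and both estimates. It also gives $\|T_{i(n)}x_n-x_n\|\le\|w_n-x_n\|/\tau\to0$. Passing to the limit along the indices with $i(n)=i$, we find $T_i\bar x=\bar x$. □

**Corollary 3.1** *Assume the hypotheses of Lemma 2.2. Let $S_0,S_1,\dots$ be nonexpansive self-mappings of $C$, and suppose that*

$$
\Omega=\bigcap_{i\ge0}\operatorname{Fix}(S_i)\cap\operatorname{Fix}(G)\cap(A+B)^{-1}0\ne\emptyset.
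$$

*Then the iteration of Theorem 3.2 for the family $G\Pi_C,\ T_\lambda\Pi_C,\ S_0\Pi_C,\ S_1\Pi_C,\dots$ converges in norm and almost everywhere to a point of $\Omega$.*

*Proof* If $S:C\to C$ is nonexpansive, then $S\Pi_C$ is nonexpansive on $X$ and has the same fixed points as $S$. Apply Lemma 2.2 and Theorem 3.2. □

The next result needs neither inverse-strong accretivity nor a Lipschitz condition. Its uncorrected version already fails for $A(u,v)=(-v,u)$ in the Euclidean plane, where every forward step from a nonzero point increases the norm.

**Theorem 3.3** *Let $A:X\to X$ be continuous, and suppose that some $z$ satisfies $\langle Ax,J(x-z)\rangle\ge0$ for all $x$. This holds if $A$ is accretive and $Az=0$. Let $\gamma_n>0$ satisfy $\sum\gamma_n=\infty$ and $\sum\gamma_n^q<\infty$. Then the sequence generated by (2.3) with*

$$
w_n=x_n-\gamma_n\frac{Ax_n}{\max\{1,\|Ax_n\|\}}
$$

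*converges in norm and almost everywhere to a zero of $A$.*

*Proof* By Lemma 2.1, (3.1) holds with $e_n=\kappa_q\gamma_n^q$. So $x_n$ converges in both senses to some $\bar x$. The vectors $g_n=Ax_n/\max\{1,\|Ax_n\|\}$ converge in norm to a positive multiple $g$ of $A\bar x$. By (1.3),

$$
\langle x_n-x_{n+1},j(g)\rangle=\gamma_n\langle\theta_ng_n,j(g)\rangle\ge\gamma_n\Bigl(\frac{\|g\|^p}{1+\eta}-\|g_n-g\|\,\|g\|^{p-1}\Bigr).
$$

The left sides have bounded partial sums, while $\sum\gamma_n=\infty$. Hence $g=0$. □

We next show that the threshold $\max\{2,p\}$ in Theorem 3.1 is not caused by our choice of multipliers. A *local rule* is a recursion $x_{n+1}=x_n+\theta_n(w_n-x_n)$ in which $\theta_n(\omega)$ is a function of $x_0(\omega),w_0(\omega),\dots,w_n(\omega)$ with values in $[a,1]$, for some fixed $a>0$.

**Theorem 3.4** *Let $X=L^p(0,1)$ and $r\ge1$, and suppose that $r<p$ or $r\le2$. For every local rule there are $x_0$, $z$ and proposals with $\|w_n-z\|\le\|x_n-z\|$ for all $n$, such that $\operatorname{Var}_r(x_n)=\infty$ on a set of positive measure.*

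*Proof* Suppose first that $r<p$. Choose $h_k>0$ with $\sum h_k^p<1$ and $\sum h_k^r=\infty$. Write $(u,v)$ for the function equal to $u$ on the first half of $(0,1)$ and to $v$ on the second. Take $z=0$ and $x_0=(0,1)$. Both coordinates will remain nonnegative.

In round $k$, from the current point $(u,v)$, propose $(h_k,(v^p-h_k^p)^{1/p})$. The first coordinate becomes at least $ah_k$. The quantity $v^p$ decreases by at most $h_k^p$, so the proposals in all rounds are well defined. Then propose $(0,v)$, with the current $v$, until the first coordinate is at most $ah_k/2$. No proposal increases the norm, and the $r$-variation of the first coordinate is infinite.

Suppose now that $r\le2$. By Lemma 2.4, choose $N_m$ so that a Rademacher walk with $N_m$ steps of size $2^{-m}N_m^{-1/2}$ has $2$-variation at least $m$ outside a set of measure $2^{-m}$. Concatenating these walks gives $(a_k)\in\ell^2$ such that the sums $Z_k=\sum_{i\le k}a_i\epsilon_i$ have infinite $2$-variation almost everywhere. By Khintchine's inequality, $Z_k$ converges in $L^p$ to some $z$.

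Take $x_0=0$. In round $k$, propose $Z_k$ at least once, and repeat until $\sup|x_n-Z_k|\le2^{-k}$. During this round $x_n$ is a function of $\epsilon_1,\dots,\epsilon_k$, and $z-Z_k$ is symmetric and independent of these. Therefore

$$
\|x_n-z\|=\tfrac12\sum_\pm\|(z-Z_k)\pm(x_n-Z_k)\|\ge\|z-Z_k\|.
$$

So the proposals satisfy the required inequality, and $\operatorname{Var}_r(x_n)\ge\operatorname{Var}_2(Z_k)-2=\infty$ almost everywhere. □

We turn to the hierarchical problem (1.2). Any norm convergent method for it can be used to steer the hysteresis rule.

**Theorem 3.5** *Let the mappings $T_i$ of Theorem 3.2 be nonexpansive, and put $\Omega=\bigcap_i\operatorname{Fix}(T_i)$. Let $\{v_n\}$ converge in norm to a solution $x^*$ of (1.2), and let $\varepsilon>0$. Start with $x_0=v_0$ and with the anchor $v_0$. At step $n$, proceed as follows.*

- *If $v_{n+1}$ is at distance more than $\varepsilon$ from the anchor, make it the new anchor and restart the rule (2.3) from $x_{n+1}=v_{n+1}$.*
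- *Otherwise, perform one step of (2.3) with the proposal (3.6).*

*Then $\{x_n\}$ converges in norm and almost everywhere to some $\bar x\in\Omega$ with $\|\bar x-x^*\|\le(1+\eta)^{1/p}\varepsilon$.*

*Proof* Some tail of $\{v_n\}$ has diameter at most $\varepsilon$, and at most one restart occurs within that tail. So there is a last anchor. All later $v_n$, and hence $x^*$, lie within $\varepsilon$ of it. Apply Theorem 3.2 from the last anchor, with $z=x^*$. □

For one mapping $T$, Lemma 2.3 supplies $\{v_n\}$, and the resulting method evaluates $T$ at most twice per step. The tolerance $\varepsilon$ cannot be removed.

To state this precisely, call a *deterministic method* any procedure that produces queries $\xi_1,\xi_2,\dots\in X$ and outputs $x_1,x_2,\dots\in X$, where $x_n$ and $\xi_{n+1}$ are arbitrary functions of $T\xi_1,\dots,T\xi_n$. The method may know $f$ completely, and no continuity is required. Procedures that use finitely many evaluations per output are included, by repeating outputs.

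**Theorem 3.6** *Let $X=L^p(0,3)$ and $0<\delta<1$. There is a $\delta$-contraction $f:X\to X$ with the following property. For every deterministic method there is a nonexpansive $T:X\to X$ with $\Omega=\operatorname{Fix}(T)\ne\emptyset$ for which the outputs do not converge almost everywhere to the solution of (1.2).*

*Proof* Put $Y=L^p(0,1)$, and write elements of $X=Y\oplus_pY\oplus_pY$ as $(u,v,\zeta)$.

*Step 1. There are a nonexpansive $\varphi:Y\to Y$ and numbers $0<t_1<t_2<\dots<1$ such that, with $\chi_k=\mathbf 1_{(0,t_k)}$,*

$$
\limsup_{k\to\infty}\varphi(\chi_k)=\infty\quad\text{almost everywhere.}\tag{3.7}
$$

Let $u^\circ$ be the nonincreasing rearrangement of $\min\{|u|,1\}$. The map $u\mapsto u^\circ$ is nonexpansive [23, Theorem 3.5]. For a dyadic interval $Q\subset[0,1)$ with left and right halves $Q^-$ and $Q^+$, put

$$
a_Q(u)=\Bigl(\operatorname{avg}_{Q^-}u^\circ-\operatorname{avg}_{Q^+}u^\circ-\tfrac12\Bigr)^+.
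$$

If $a_Q(u)>0$, then $u^\circ$ drops by more than $1/2$ within $Q$. Two such intervals cannot be disjoint, so they form a chain under inclusion.

In a chain of dyadic intervals, remove from each member the next smaller one, if there is one. This leaves disjoint sets, each filling at least half of its interval. By Doob's maximal inequality, for $0\le h\in Y$,

$$
\sum_{Q\text{ in the chain}}|Q|(\operatorname{avg}_Qh)^p\le2\Bigl(\frac p{p-1}\Bigr)^p\|h\|^p.
$$

Now $|a_Q(u)-a_Q(\tilde u)|\le2\operatorname{avg}_Q|u^\circ-\tilde u^\circ|$, and the left side vanishes outside two chains. So there is a constant $\Lambda=\Lambda_p$ with

$$
\sum_Q|Q|\,|a_Q(u)-a_Q(\tilde u)|^p\le\Lambda^p\|u-\tilde u\|^p.\tag{3.8}
$$

For $m\ge1$, choose a finite family $\mathcal Q_m$ of dyadic subintervals of $[1-2^{1-m},1-2^{-m})$ whose lengths have sum $\ell_m\ge4^{mp}$. Sufficiently many full generations will do. Partition $(0,1)$ into sets $F_Q$, $Q\in\mathcal Q_m$, with $|F_Q|=|Q|/\ell_m$. Define

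$$
\varphi(u)=\Lambda^{-1}\sum_{m\ge1}2^{-m}\ell_m^{1/p}\sum_{Q\in\mathcal Q_m}a_Q(u)\mathbf 1_{F_Q}.
$$

The $m$th term vanishes at $0$ and is $2^{-m}$-Lipschitz by (3.8). So $\varphi$ is well defined and nonexpansive.

If $t$ is the midpoint of $Q\in\mathcal Q_m$, then $a_Q(\mathbf 1_{(0,t)})=1/2$. Hence $\varphi(\mathbf 1_{(0,t)})\ge2^{m-1}/\Lambda$ on $F_Q$. Listing all these midpoints in increasing order gives (3.7). We take

$$
f(u,v,\zeta)=(0,\delta\varphi(u),0).
$$

*Step 2. A family of nonexpansive mappings.* Let $S:\mathbb R\to\mathbb R$ be $\frac12$-Lipschitz, with fixed point $\sigma^*$. For $k\ge1$, let $g_k:\mathbb R\to[0,1]$ be $K_k$-Lipschitz, and let $\beta_k\ge0$ satisfy $\beta_k(1+K_k^p)\le2^{-k-1}$. Writing $\sigma=\int_0^1\zeta$, define

$$
T(u,v,\zeta)=\Bigl(u^++\sum_k\beta_k\bigl(g_k(\sigma)\chi_k-u^+\bigr)^+,\ v,\ S(\sigma)\mathbf 1\Bigr).\tag{3.9}
$$

The first component is a convex combination of $u^+$ and the functions $\max\{u^+,g_k(\sigma)\chi_k\}$. Denote differences between two arguments by $\Delta$. Convexity of $\|\cdot\|^p$ gives

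$$
\|\Delta T\|^p\le\|\Delta u\|^p+\|\Delta v\|^p+\Bigl(\sum_k\beta_kK_k^p+2^{-p}\Bigr)|\Delta\sigma|^p.
$$

The last coefficient is at most $1$, and $|\Delta\sigma|\le\|\Delta\zeta\|$. So $T$ is nonexpansive. It fixes $(\mathbf 1,0,\sigma^*\mathbf 1)$.

Suppose that $\beta_l>0$ and $g_l(\sigma^*)=1$ for $l\le k$, while $\beta_l=0$ for $l>k$. Then $\operatorname{Fix}(T)=\{u\ge\chi_k,\ \zeta=\sigma^*\mathbf 1\}$. The solution of (1.2) is

$$
\bigl(\chi_k,\ \delta\varphi(\chi_k),\ \sigma^*\mathbf 1\bigr),\tag{3.10}
$$

since at this point (1.2) reduces to $\int\chi_k\,j(u-\chi_k)\ge0$ for $u\ge\chi_k$.

*Step 3. Answering queries without revealing $\sigma^*$.* A *state* consists of a finite table of values $\sigma_i\mapsto S(\sigma_i)$ with Lipschitz constant less than $1/2$, together with a nondegenerate compact interval $P$ such that

$$
|S(\sigma_i)-t|<\tfrac12|\sigma_i-t|\quad\text{for all }i\text{ and all }t\in P.\tag{3.11}
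$$

In particular, no $\sigma_i$ lies in $P$. We start with the empty table and $P=[0,1]$.

Given a new argument $\sigma$, choose $t\ne\sigma$ in the interior of $P$. The table together with $t\mapsto t$ still has Lipschitz constant less than $1/2$. Extend it to $\sigma$ with the same constant, and record $S(\sigma)$. By continuity, (3.11) holds for the enlarged table on a small interval around $t$ inside $P$. Take this interval as the new $P$.

If this process continues forever, possibly with further shrinking of $P$, the nested intervals have a common point $\sigma^*$. The full table together with $\sigma^*\mapsto\sigma^*$ then extends to a $\frac12$-Lipschitz function on $\mathbb R$.

*Step 4. Defeating a given method.* Suppose that a method converges almost everywhere to the solution for every nonexpansive $T$ with a fixed point. We answer its queries by (3.9), obtain the values of $S$ from Step 3, and add the terms of the series one at a time.

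At the start of stage $k$, choose a Lipschitz $g_k:\mathbb R\to[0,1]$ that vanishes outside the current $P$ and equals $1$ on its middle third. Replace $P$ by that middle third, and choose $\beta_k>0$ as in Step 2. The new term vanishes at all earlier queries, so the earlier answers remain valid. Continue to answer using the terms $1,\dots,k$.

If stage $k$ went on forever, the answers would be those of a mapping whose solution is (3.10). The middle components $v_n$ of the outputs would then tend to $\delta\varphi(\chi_k)$ in measure. Hence there is a time $n_k$, later than the end of the previous stage, at which

$$
\bigl|\{\,|v_{n_k}-\delta\varphi(\chi_k)|>1\,\}\bigr|<2^{-k}.
$$

End stage $k$ at that time.

After all stages, Step 3 supplies $S$. The mapping (3.9), with all its terms, is nonexpansive, has a fixed point, and agrees with every answer given. By the Borel–Cantelli lemma and (3.7), its outputs satisfy $\limsup_kv_{n_k}=\infty$ almost everywhere on $(0,1)$. This is a contradiction. □

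*Remark 3.1* We close by comparing these results with earlier ones.

(a) Corollary 3.1 treats the constraints of [1, Theorem 3.1] in $L^p$. It adds almost everywhere convergence and a variation bound whose constant does not depend on the operators. It uses no $W$-mapping, vanishing parameter or implicit operator equation. On the other hand, [1] covers spaces other than $L^p$, keeps its iterates in $C$, and selects the exact solution of (1.2). Theorems 3.5 and 3.6 show that, in general, pointwise convergence is compatible with approximate selection but not with exact selection.

(b) The principle of [6] turns Fejér-monotone methods in Hilbert space into norm convergent ones. Theorem 3.1 does so in every $L^p$, $1<p<\infty$, and adds pointwise convergence. By part (iv), estimates obtained by summing the decrease of $\|\cdot-z\|^p$ lose only the factor $1+\eta$. For one nonexpansive $T$ on $L^2$ with a fixed point, and $\tau_n\equiv\tau$, this gives

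$$
\tau(1-\tau)\sum_n\|x_n-Tx_n\|^2\le(1+\eta)\operatorname{dist}(x_0,\operatorname{Fix}(T))^2.
$$

(c) The pointwise theorems in [8–11] concern prescribed averages of order-preserving mappings. Our theorems modify the iteration and need no order assumption. In view of [2, 7], the usual Mann and Halpern iterations cannot converge both strongly and almost everywhere in this generality.

(d) For $p\le2$, Theorems 3.1 and 3.4 give the exact range $r>2$ of the variation inequality for arbitrary proposals satisfying (3.1). For $p>2$ they leave only the endpoint $r=p$ undecided.
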